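# Universal Rates for Stochastic Convex and Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case excess risk of stochastic convex optimization is of order $n^{-1/2}$, but the distribution that forces this rate changes with the sample size $n$. We determine the best rate that one algorithm can attain on every *fixed* distribution. For non-smooth convex Lipschitz losses on a separable Hilbert space, we show that a recursively anchored method has expected excess risk $o(n^{-1/2})$ whenever a minimizer exists, while keeping the optimal worst-case rate. No curvature, uniqueness, compactness or uniform convergence is assumed. The result extends to the value of convex-concave games on unbounded domains. We prove that no prescribed rate faster than $n^{-1/2}$ is attainable, and that $o(n^{-1/2})$ is impossible with only a black-box stochastic subgradient oracle. As a consequence of the upper bound, we obtain asymptotically exact root-$n$ confidence intervals for the optimal value, including in problems where empirical risk minimization is inconsistent.

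## 1 Introduction

Stochastic convex optimization is a basic model of statistical learning, and its minimax extension covers learning with constraints and learning across several groups. Both take the form

$$
V=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \big\{L(x,y):=\mathbb E_{\xi\sim P}[f(x,y,\xi)]\big\}.\tag{1.1}
$$

The sets $\mathcal X,\mathcal Y$ are closed and convex in separable Hilbert spaces, and $f$ is convex in $x$ and concave in $y$. The distribution $P$ is known only through $n$ independent samples. Ordinary risk minimization is the case $\mathcal Y=\{0\}$, in which $L(x)-V$ is the excess risk.

For Lipschitz losses on a ball, the minimax excess risk is $\Theta(n^{-1/2})$ [21, 23]. This does not determine the learning curve of any one distribution, because the hard instance may depend on $n$. The theory of universal learning [6] therefore fixes $P$ before letting $n$ grow. In agnostic classification, this change produces the rate $o(n^{-1/2})$ [15]. We study the corresponding question for convex learning, which to our knowledge has been open:

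> Is there one learner whose excess risk is $o(n^{-1/2})$ on every convex Lipschitz problem in a Hilbert space that has a minimizer?

The distinction between $O$ and $o$ also matters for inference. A held-out estimate of the risk has standard error of order $n^{-1/2}$. Its usual confidence interval is centered correctly for the *optimal* risk $V$ only if the excess risk is of smaller order.

Neither of the two standard approaches answers the question. The first is empirical risk minimization (ERM). If the loss class is Donsker, an equicontinuity argument gives excess risk $o_P(n^{-1/2})$. However, convex Lipschitz classes in infinite dimension need not satisfy even a uniform law of large numbers, and ERM can be inconsistent [23]. The second approach is stochastic approximation or regularized ERM. It gives dimension-free bounds of the form $\lambda+1/(\lambda n)$, and no choice of the tuning parameter $\lambda$ makes this $o(n^{-1/2})$.

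We answer the question affirmatively, for the general problem (1.1).

### 1.1 Motivating Applications

Three examples indicate the scope of the model.

(A). *Convex Learning without Uniform Convergence.* Consider estimating the center of a random vector $\omega\in\ell^2$ whose coordinates are observed according to a mask $\alpha\in\{0,1\}^{\mathbb N}$. A natural loss is

$$f(x,(\alpha,\omega))=\Big(\sum_i\alpha_i(x_i-\omega_i)^2\Big)^{1/2}.$$

This is the standard example in which uniform convergence fails on the unit ball [23]. Our result applies to every distribution with $\mathbb E\|\omega\|^2<\infty$.

(B). *Learning with Expectation Constraints.* The least risk compatible with convex fairness or budget requirements is

$$\min_{x\in\mathcal X}\ \mathbb E[\ell(x,\xi)]\quad\text{s.t.}\quad\mathbb E[h(x,\xi)]\le0 .$$

If a solution and a Lagrange multiplier exist, this is (1.1) with $f=\ell+\langle y,h\rangle$ and $y\ge0$. Redundant constraints make the multipliers non-unique, and no bound on them is usually known. A special case is any linear program with a finite optimal value whose coefficients are means of square-integrable variables.

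(C). *Worst-Group Risk.* The value $\min_x\max_j\mathbb E[\ell_j(x,\xi)]$ is (1.1) with $\mathcal Y$ a simplex. When several group weightings are optimal, the empirical value typically has a non-normal limit, even in finite dimension [25].

### 1.2 Related Work

1. **Rates in Stochastic Convex Optimization.** The dimension-free rate $O(n^{-1/2})$ is attained by stochastic approximation [21] and by regularized ERM, the latter through stability [5, 23]. Stability bounds for saddle-point problems appear in [29]. Faster dimension-free rates are known under additional conditions, such as strong convexity or a Bernstein condition [17, 20]. Without such conditions, we know of no general bound better than $O(n^{-1/2})$, even for a fixed distribution.

2. **Universal Learning.** Lower bounds for a fixed distribution were studied by Antos and Lugosi [2]. Bousquet et al. [6] classified universal rates in realizable classification. Hanneke and Moran [15] treated the agnostic case and identified $o(n^{-1/2})$ as one of the possible optimal rates. These results rely on the combinatorics of binary classes.

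3. **Recursive Regularization.** Our algorithm is a version of the recursive regularization of Allen-Zhu [1]. That scheme was combined with empirical subproblems in [12] and extended to minimax problems in [7]; see also the localization method of [11]. To control noise that grows with the iterates, we use a second-moment recursion of the kind employed by Boob, Deng and Lan [4] and by Yang, Li and Lan [27]. Our contribution is the analysis for a fixed distribution.

4. **Inference on Optimal Values.** Shapiro [24, 25] derived the limit laws of empirical optimal values, which are generally not normal when solutions are not unique. Empirical likelihood gives exact coverage under uniqueness and empirical process conditions [10]. Conservative intervals are given in [14, 19]. Luedtke and van der Laan [18] allow non-unique optimal treatment rules, but assume that the learned rule has regret $o_P(n^{-1/2})$. Voronin [26] obtains pointwise exact intervals for degenerate finite linear programs, using the finiteness of the possible active sets.

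### 1.3 Contributions and Outline

Our results are as follows.

(i) One algorithm, with no knowledge of the problem constants, satisfies $\mathbb E|L(\hat z_n)-V|=o(n^{-1/2})$ for every distribution with a saddle point. It also retains the worst-case $O(n^{-1/2})$ bound (Theorem 3.5).

(ii) The main step is a compactness theorem. Empirical solutions regularized at the scale $n^{-1/2}$ are tight in the norm topology, although they need not converge in probability (Proposition 3.4).

(iii) We prove three lower bounds. The term $o(n^{-1/2})$ cannot be replaced by any prescribed sequence. It cannot be attained by a learner that always converges to a deterministic solution. It also cannot be attained in the black-box stochastic subgradient model (Theorems 4.1 and 4.2).

(iv) We obtain asymptotically exact normal confidence intervals for $V$ with no uniqueness, polyhedrality or Donsker assumption (Theorem 5.1).

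**Notation:** We write $z=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y$ and $\mathcal H=\mathcal H_x\times\mathcal H_y$ for the ambient space. After a translation, $0\in\mathcal Z$. The average over $m$ samples is $P_m$. For a random vector $U$, $\|U\|_{L^2}=(\mathbb E\|U\|^2)^{1/2}$.

**Paper Organization:** Section 2 states the assumptions and the facts we use from convex analysis. Section 3 presents and analyzes the algorithm. Section 4 gives the lower bounds, and Section 5 treats confidence intervals. Proofs are in the Appendix.

## 2 Operator Formulation and Sampling Model

The learner knows $f$ and $\mathcal Z$ and observes independent samples $\xi_1,\dots,\xi_n$ from $P$. The function $f:\mathcal H\times\Xi\to\mathbb R$ is measurable in $\xi$.

**Assumption 2.1.**

1. For every $\xi$, the function $f(\cdot,y,\xi)$ is convex for each $y\in\mathcal Y$, and $f(x,\cdot,\xi)$ is concave for each $x\in\mathcal X$.
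2. We have $\mathbb E f(0,\xi)^2<\infty$, and there is $M(\xi)\ge0$ with $\sigma^2:=\mathbb E M^2<\infty$ such that

$$|f(z,\xi)-f(z',\xi)|\le M(\xi)\big(1+\max\{\|z\|,\|z'\|\}\big)\|z-z'\|\qquad\text{for all }z,z'\in\mathcal H.$$

**Assumption 2.2.** The set $\mathcal S$ of saddle points of $L$ on $\mathcal Z$ is nonempty.

As usual, $\mathcal S=\mathcal S_x\times\mathcal S_y$ with closed convex factors, and $L=V$ on $\mathcal S$. Put $D=\operatorname{dist}(0,\mathcal S)$.

A convex Lipschitz loss on $\mathcal X$ extends to $\mathcal H_x$ with the same constant, and its risk has a minimizer if $\mathcal X$ is bounded. Standard stochastic convex optimization is therefore covered. The growth factor in Assumption 2.1 admits the Lagrangians of example (B), provided that $\ell$ and $h$ have square-integrable Lipschitz constants and values at $0$.

**Evaluation metric:** We measure the value error $|L(z)-V|$, which is the excess risk in the minimization case. For games, we make no claim about the duality gap.

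Let $\phi$ be $L$ or an empirical average $P_mf$. For $z\in\mathcal Z$, define

$$\partial\phi(z)=\partial_x\phi(z)\times\partial_y(-\phi)(z),\qquad A_\phi(z)=\partial\phi(z)+N_{\mathcal Z}(z),$$

where $N_{\mathcal Z}$ is the normal cone. Thus $\rho\in A_\phi(x,y)$ exactly when, for all $(a,b)\in\mathcal Z$,

$$
\phi(x,y)-\phi(a,y)\le\langle\rho_x,x-a\rangle,\qquad\phi(x,b)-\phi(x,y)\le\langle\rho_y,y-b\rangle.\tag{2.1}
$$

We use three classical facts.

**(F1)** ([22], [3, Chapter 23].) The operator $A_\phi$ is maximal monotone. For every anchor $c\in\mathcal H$ and $\lambda>0$, the function

$$\phi(x,y)+\tfrac\lambda2\|x-c_x\|^2-\tfrac\lambda2\|y-c_y\|^2$$

has a unique saddle point on $\mathcal Z$, namely the unique $z$ with $\lambda(c-z)\in A_\phi(z)$. Both $c\mapsto z$ and $c\mapsto c-z$ are nonexpansive. We denote this point by $J_\lambda(c)$ when $\phi=L$, and by $\widehat J_{m,\lambda}(c)$ when $\phi=P_mf$.

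**(F2)** ([3, Chapter 23].) For each $c$, the point $J_\lambda(c)$ converges in norm to the projection of $c$ onto $\mathcal S$ as $\lambda\downarrow0$.

**(F3)** ([9, Theorem 2.7.2], applied to each variable.) If $z\in\mathcal Z$ and $v\in\partial L(z)$, there is a measurable $g$ with $g(\xi)\in\partial f(z,\xi)$ almost surely and $\mathbb Eg=v$.

By Assumption 2.1, any such $g$ satisfies $\|g(\xi)\|\le\sqrt2M(\xi)(1+\|z\|)$. We work on complete probability spaces. Testing (2.1) on a countable dense set shows that $\widehat J_{m,\lambda}(c)$ has a measurable graph, so it is measurable.

The following lemma bounds differences of values by a residual times a distance.

**Lemma 2.3.** *If $\rho\in A_L(z)$ and $\rho'\in A_L(z')$, then*

$$|L(z)-L(z')|\le(\|\rho\|+\|\rho'\|)\,\|z-z'\|.$$

*In particular, $|L(z)-V|\le\|\rho\|\operatorname{dist}(z,\mathcal S)$.*

The proof is in Appendix A.

## 3 Recursively Anchored Primal-Dual Algorithm

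Lemma 2.3 suggests looking for a point whose residual is $O(n^{-1/2})$ and whose distance to $\mathcal S$ tends to zero. A population solution regularized at the scale $n^{-1/2}$ has both properties, but it cannot in general be estimated consistently. The algorithm therefore moves the anchor toward each empirical solution and doubles the regularization. The estimation errors then shrink geometrically, while the residuals grow only polynomially in the stage number.

---

**Algorithm 1: Recursively Anchored ERM**

**Input:** $n\ge128$ samples and any constant $\tau>0$, for example $\tau=1$.

Set $K=\lceil\log_2n\rceil$ and $c_1=0$.

**For** $k=1,\dots,K$:

- Take $n_k=\lfloor n/(2k^2)\rfloor$ unused samples, and set $\lambda_k=\tau2^k/\sqrt n$.
- Compute $z_k=\widehat J_{n_k,\lambda_k}(c_k)$ on these samples.
- Set $c_{k+1}=(c_k+z_k)/2$.

**Output:** $\hat z_n=z_K$.

---

We have $\sum_kn_k\le n$. Since $n\ge2K^2$, we also have $n_k\ge n/(4k^2)$. All iterates depend on $n$, which we suppress in the notation.

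### 3.1 Convergence Analysis

Assumptions 2.1 and 2.2 are in force in this section. Define the population counterpart of $z_k$, its residual and the estimation error by

$$w_k=J_{\lambda_k}(c_k),\qquad\rho_k=\lambda_k(c_k-w_k)\in A_L(w_k),\qquad d_k=\|z_k-w_k\|.$$

We first bound the error of a single stage.

**Lemma 3.1.** *Fix $c$ and $\lambda$, and let $w=J_\lambda(c)$. There is a mean-zero function $\gamma:\Xi\to\mathcal H$ with $\mathbb E\|\gamma\|^2\le2\sigma^2(1+\|w\|)^2$ such that, for every $m$, almost surely,*

$$\|\widehat J_{m,\lambda}(c)-w\|\le\|P_m\gamma\|/\lambda.$$

*If $c\in\mathcal S$, then $w=c$ and $\gamma$ can be chosen independently of $\lambda$.*

This bound grows with $\|w\|$, so the moments of the iterates must be controlled. Set

$$\beta=3\sigma/\tau,\qquad B=(1+D)e^{\beta},\qquad R=\tau(2+\beta)B.$$

**Proposition 3.2 (Second moments).** *For $1\le k\le K$,*

$$\big\|1+\|w_k\|\big\|_{L^2}\le B,\qquad\|d_k\|_{L^2}\le\beta Bk2^{-k},\qquad\|\rho_k\|_{L^2}\le Rk^2/\sqrt n.$$

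*Moreover, $\|w_{k+1}-w_k\|\le d_k/2$ for $k<K$.*

Together with Lemma 2.3, this bounds the final error in terms of any intermediate stage.

**Theorem 3.3.** *For every $1\le k\le K$,*

$$
\sqrt n\,\mathbb E|L(\hat z_n)-V|\le Rk^2\|\operatorname{dist}(w_k,\mathcal S)\|_{L^2}+\beta BR\sum_{i\ge k}\frac{(i+1)^3}{2^i}+\sigma\beta(1+\beta)B^2\frac K{\sqrt n}.\tag{3.1}
$$

These three statements are proved in Appendix B.1. The second term of (3.1) is small for large $k$, and the third vanishes as $n\to\infty$. It remains to show that the first term vanishes for each fixed $k$.

#### 3.1.1 Tightness of the Regularized Empirical Solutions

Fact (F2) does not suffice, because the anchor $c_k$ is random and changes with $n$. The convergence in (F2) is uniform over compact sets of anchors, but need not be uniform over bounded sets. We must therefore exclude the possibility that sampling noise moves the anchors into new directions as $n$ grows.

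Call a sequence of random vectors $(U_n)$ *mean-square tight* if, for every $\varepsilon>0$, there is a finite set $F\subset\mathcal H$ such that

$$\limsup_{n\to\infty}\|\operatorname{dist}(U_n,F)\|_{L^2}\le\varepsilon.$$

**Proposition 3.4 (Tightness).** *Let $m=m(n)\to\infty$ and $\lambda=\lambda(n)$ satisfy $\lambda\sqrt m\to\kappa\in(0,\infty)$. For every fixed $c\in\mathcal H$, the sequence $\widehat J_{m,\lambda}(c)$ is mean-square tight.*

The proof, in Appendix B.2, rests on two observations. First, $L$ is constant on $\mathcal S$, so convexity forces almost every sampled function to be affine in each variable there. The noise seen by one player can then be represented by averages of fixed Hilbert-valued variables, and these averages are tight.

Second, the interaction between the players need not obey any uniform limit theorem. Stability nevertheless expresses its expectation as an inner product of bounded vectors. This allows two limits to be interchanged, after which the two players' interaction terms cancel.

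#### 3.1.2 Convergence Rate of the Value Error

Applying Proposition 3.4 stage by stage gives the main result, proved in Appendix B.3.

**Theorem 3.5.** *Suppose Assumptions 2.1 and 2.2 hold, and fix any $\tau>0$. The output of Algorithm 1 satisfies:*

*(a) $\mathbb E|L(\hat z_n)-V|\le C(1+D)^2/\sqrt n$ for all $n\ge128$, where $C$ depends only on $\sigma$ and $\tau$;*

*(b) $\sqrt n\,\mathbb E|L(\hat z_n)-V|\to0$;*

*(c) $(\hat z_n)$ is mean-square tight, and $\mathbb E\operatorname{dist}(\hat z_n,\mathcal S)^2\to0$.*

Taking $\mathcal H_y=\{0\}$ answers the question of the introduction. Subtracting $f(0,\xi)$ changes neither the algorithm nor the excess risk, so no moment condition is needed in the following statement.

**Corollary 3.6.** *For convex $1$-Lipschitz losses on the unit ball of a separable Hilbert space, Algorithm 1 with $\tau=1$ has expected excess risk at most $C/\sqrt n$ for a universal constant $C$. On every fixed distribution, its expected excess risk is $o(n^{-1/2})$.*

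**Remark 3.7.** The subproblems are strongly convex-concave finite sums, and they need not be solved exactly. Suppose each is solved to distance $1/n$. By nonexpansiveness, each stage increases the deviation of the anchor from the exact run by at most $1/(2n)$. The output changes by at most $K/n$, so Theorem 3.5 still holds.

## 4 Lower Bounds on Universal Rates

Theorem 3.5(b) gives no explicit rate, and part (c) does not identify a limit point. Both features are unavoidable, even for linear losses on a compact set. Consider

$$
\mathcal X=\{x\in\ell^2:|x_k|\le2^{-k}\ \text{for all }k\ge1\},\qquad f(x,\xi)=\sum_{k\ge1}2^{-k}\xi_kx_k.\tag{4.1}
$$

Under $P_\mu$, the coordinates $\xi_k\in\{-1,1\}$ are independent with means $\mu_k$. For a possibly randomized learner with outputs $\hat x_n\in\mathcal X$, let $\mathcal E_n(\mu)$ be its expected excess risk.

**Theorem 4.1.** *Fix any learner for (4.1).*

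*(a) For every positive sequence $\delta_n\to0$, there is $\mu$ with $\limsup_n\sqrt n\,\mathcal E_n(\mu)/\delta_n=\infty$.*

*(b) If, under every $P_\mu$, the outputs converge in probability to a deterministic point, then there is $\mu$ with $\limsup_n\sqrt n\,\mathcal E_n(\mu)=\infty$.*

Part (a) follows the usual method for lower bounds on a fixed distribution [2]. Together with Corollary 3.6, it shows that the optimal universal rate is exactly $o(n^{-1/2})$. Part (b) shows that always converging to a canonical solution, such as the one of minimum norm, is incompatible even with the rate $O(n^{-1/2})$. A similar conflict between consistency and optimal rates is known in model selection [28].

Our proof of tightness uses convexity of the sampled functions, whereas the classical $O(n^{-1/2})$ bound needs only unbiased subgradients. This difference is essential. In the *black-box model*, the objective $F$ is convex and $1$-Lipschitz on $\ell^2$ and is minimized over the unit ball. A query at $x$ returns a subgradient of $F$ plus fresh centered Gaussian noise. The noise covariance may depend on $x$ and has trace at most $2$. Given $n$, an algorithm makes $n$ adaptive queries and returns a point $\hat x_n$ of the ball.

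**Theorem 4.2.** *For every algorithm in the black-box model, there is one objective and one oracle such that*

$$\limsup_{n\to\infty}\sqrt n\,\big(\mathbb EF(\hat x_n)-\min_{\|x\|\le1} F(x)\big)>0.$$

Thus the two models have the same minimax rate but different universal rates. Both theorems are proved in Appendix C.

## 5 Confidence Intervals for the Optimal Value

Given $N$ observations, fix $p\in(0,1)$ and run Algorithm 1 on the first $n=\lfloor pN\rfloor$. Let $\widehat V$ and $\hat s^2$ be the empirical mean and variance of $f(\hat z_n,\xi_i)$ over the remaining $m=N-n$ observations. Write $s(z)^2=\operatorname{Var}f(z,\xi)$.

We also define a cross-fitted estimator $\widehat V_{\rm cf}$, as in [8]. Split the observations into two halves and run Algorithm 1 on each. Evaluate each observation at the output of the other half, and average the $N$ resulting values.

**Theorem 5.1.** *Suppose Assumptions 2.1 and 2.2 hold.*

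*(a) If $s(z)>0$ for every $z\in\mathcal S$, then $\hat s=O_P(1)$ and*

$$\sqrt m\,(\widehat V-V)/\hat s\ \Rightarrow\ \mathcal N(0,1).$$

*(b) If $\mathcal S=\{z^*\}$, then*

$$\widehat V_{\rm cf}=\frac1N\sum_{i=1}^Nf(z^*,\xi_i)+o_P(N^{-1/2}).$$

The proof is in Appendix D. By (a), the usual normal interval has asymptotically exact coverage and length $O_P(N^{-1/2})$. By (b), under uniqueness alone, $V$ can be estimated to first order as accurately as by the sample mean at the true saddle point.

**Remark 5.2.** Coverage is asserted for each fixed $P$, as in the pointwise procedure of [26]. We do not claim uniformity over $P$. When solutions are not unique, $V$ is generally a non-differentiable functional of $P$, and there are known obstructions to locally uniform exact inference [16].

## 6 Conclusion

The optimal universal rate of stochastic convex optimization in Hilbert space is $o(n^{-1/2})$. It is attained together with the minimax rate, extends to the value of convex-concave games, and yields asymptotically exact confidence intervals without uniform convergence. Unbiased subgradients alone do not suffice for this rate. We leave open whether a single-pass gradient method can attain it when the sampled losses are convex.

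## Appendix

## A Proof of the Result in Section 2

*Proof of Lemma 2.3.* Use the first inequality of (2.1) at $z$ and the second at $z'$:

$$
L(z)-L(z')=[L(x,y)-L(x',y)]+[L(x',y)-L(x',y')]\le\langle\rho_x,x-x'\rangle+\langle\rho'_y,y'-y\rangle.
$$

Exchanging $z$ and $z'$ gives the first claim. For the second, take $z'\in\mathcal S$ and $\rho'=0$. ∎

## B Proof of Results in Section 3

### B.1 Proofs of Lemma 3.1, Proposition 3.2 and Theorem 3.3

*Proof of Lemma 3.1.* Write $\lambda(c-w)=v+\nu$ with $v\in\partial L(w)$ and $\nu\in N_{\mathcal Z}(w)$. Take $g$ from (F3) and set $\gamma=g-v$, which has the stated moments. Then

$$\lambda(c-w)+P_m\gamma=P_mg+\nu\in A_{P_mf}(w).$$

Hence $w=\widehat J_{m,\lambda}(c+P_m\gamma/\lambda)$, and nonexpansiveness gives the bound. If $c\in\mathcal S$, then $w=c$, and the decomposition $0=v+\nu$ does not involve $\lambda$. ∎

*Proof of Proposition 3.2.* Let $\tilde c=(c_k+w_k)/2$. Since $\lambda_{k+1}(\tilde c-w_k)=\rho_k\in A_L(w_k)$, we have $w_k=J_{\lambda_{k+1}}(\tilde c)$. Also $\|c_{k+1}-\tilde c\|=d_k/2$. The two nonexpansiveness statements in (F1) give

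$$\|w_{k+1}-w_k\|\le d_k/2,\qquad\|\rho_{k+1}-\rho_k\|\le\lambda_kd_k.\tag{B.1}$$

Put $B_k=\|1+\|w_k\|\|_{L^2}$. The $k$-th batch is independent of $c_k$, so Lemma 3.1, applied conditionally, yields

$$\|d_k\|_{L^2}\le\frac{\sqrt2\,\sigma B_k}{\lambda_k\sqrt{n_k}}\le\beta k2^{-k}B_k.$$

Therefore $B_{k+1}\le(1+\beta k2^{-k}/2)B_k$.

The map $c\mapsto c-J_{\lambda_1}(c)$ is nonexpansive and vanishes on $\mathcal S$, so $\|w_1\|\le D$. As $\sum_kk2^{-k}=2$, we obtain $B_k\le(1+D)e^\beta=B$. Finally, (B.1) gives

$$\sqrt n\,\|\rho_k\|_{L^2}\le2\tau D+\tau\beta B\sum_{i<k}i\le Rk^2.\qquad∎$$

*Proof of Theorem 3.3.* By Lemma 2.3, Proposition 3.2 and the Cauchy–Schwarz inequality,

$$\mathbb E|L(w_k)-V|\le\frac{Rk^2}{\sqrt n}\|\operatorname{dist}(w_k,\mathcal S)\|_{L^2},\qquad\mathbb E|L(w_{i+1})-L(w_i)|\le\frac{\beta BR(i+1)^3}{2^i\sqrt n}.$$

By Assumption 2.1 and $2^{-K}\le1/n$,

$$\mathbb E|L(z_K)-L(w_K)|\le\sigma\,\mathbb E[(1+\|w_K\|+d_K)d_K]\le\sigma\beta(1+\beta)B^2K/n.$$

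Add these bounds, with $i=k,\dots,K-1$. ∎

### B.2 Proof of Proposition 3.4

Write $U=U_n=(U_x,U_y)=\widehat J_{m,\lambda}(c)$, $\kappa_n=\lambda\sqrt m$ and $W(z)=\sqrt m\,(P_mf(z)-V)$. Adding the two inequalities in (2.1) gives

$$
W(U_x,b)-W(a,U_y)\le\kappa_n\langle c-U,\,U-(a,b)\rangle\qquad\text{for all }(a,b)\in\mathcal Z.\tag{B.2}
$$

In Steps 1–4 we assume that $\mathcal Z$ is bounded. Then the Lipschitz constant of $f(\cdot,\xi)$ on $\mathcal Z$ and its subgradients there are bounded by $CM(\xi)$. Constants $C$ do not depend on $n$, nor on the indices $k,l$ introduced next.

Choose dense sequences $(x_j)$ in $\mathcal S_x$ and $(y_j)$ in $\mathcal S_y$. Let $\Pi_k$ be the projection onto the compact set

$$\mathcal S_k=\operatorname{conv}\{x_1,\dots,x_k\}\times\operatorname{conv}\{y_1,\dots,y_k\}\subset\mathcal S.$$

The map $\Pi_k$ is nonexpansive. It factors through a finite-rank orthogonal projection, so it is also continuous from the weak topology to the norm topology. Write $\Pi_kU=(a_k,b_k)$. Since $\mathcal S_k$ is compact, it suffices to prove

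$$\inf_k\limsup_n\mathbb E\|U_n-\Pi_kU_n\|^2=0.$$

Suppose this fails. The distance $\|U_n-\Pi_kU_n\|$ is nonincreasing in $k$, so there are $\delta>0$ and a subsequence along which

$$\liminf_n\mathbb E\|U_n-\Pi_kU_n\|^2\ge\delta\qquad\text{for every }k.\tag{B.3}$$

With the weak topology, $\mathcal Z$ is compact and metrizable. Passing to a further subsequence, $U_n$ converges in law in that topology to a random vector $U_\infty$.

**Step 1: The weak limit lies in $\mathcal S$.** Fix $(a,b),(a',b')\in\mathcal Z$. By (F3), choose measurable $g(\xi)\in\partial_xf(a',b,\xi)$ and $h(\xi)\in\partial_y(-f)(a,b',\xi)$. Divide (B.2) by $\sqrt m$, and apply the subgradient inequalities and the law of large numbers. This gives

$$L(a',b)-L(a,b')+\langle\mathbb Eg,U_x-a'\rangle+\langle\mathbb Eh,U_y-b'\rangle\le o_P(1).$$

The left side is weakly continuous in $U$. Hence, almost surely,

$$L(a',b)-L(a,b')\le C\|U_\infty-(a',b')\|.$$

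This holds simultaneously for a countable dense set of pairs, and then for all pairs by continuity. Taking $(a',b')=U_\infty$ gives $L(U_{\infty,x},b)\le L(a,U_{\infty,y})$ for all $(a,b)\in\mathcal Z$. Thus $U_\infty\in\mathcal S$ almost surely.

It follows that $\Pi_lU_\infty\to U_\infty$. By bounded convergence, for each $v\in\mathcal H$,

$$\lim_l\lim_n\mathbb E\langle v,U_n-\Pi_lU_n\rangle^2=0.\tag{B.4}$$

For every square-integrable mean-zero $\gamma:\Xi\to\mathcal H$, we also have

$$\lim_l\limsup_n\mathbb E\big|\langle\sqrt mP_m\gamma,\,U_n-\Pi_lU_n\rangle\big|=0.\tag{B.5}$$

Indeed, for an orthonormal basis $(e_i)$ and any $d$, the expectation is at most

$$\sum_{i\le d}\|\langle\gamma,e_i\rangle\|_{L^2}\,\|\langle e_i,U_n-\Pi_lU_n\rangle\|_{L^2}+\operatorname{diam}(\mathcal Z)\Big(\sum_{i>d}\mathbb E\langle\gamma,e_i\rangle^2\Big)^{1/2}.$$

Apply (B.4) and then let $d\to\infty$.

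**Step 2: The sampled functions are affine in each variable on $\mathcal S$.** The point $x_1$ minimizes $L(\cdot,y_j)$ over $\mathcal X$. So some $v\in\partial_xL(x_1,y_j)$ satisfies $\langle v,x-x_1\rangle\ge0$ on $\mathcal X$. Subtracting $v$ from the selection in (F3) gives a mean-zero $p_j$, with $\|p_j(\xi)\|\le C(M(\xi)+\sigma)$, such that almost surely

$$f(x,y_j,\xi)\ge f(x_1,y_j,\xi)+\langle p_j(\xi),x-x_1\rangle\qquad\text{for all }x\in\mathcal X.$$

At $x=x_i$, both sides have mean $V$, so they are equal almost surely. By continuity, outside one null set, equality holds for all $j$ and all $x\in\mathcal S_x$.

Symmetrically, there are mean-zero $q_j$, with the same norm bound, such that

$$f(x_j,y,\xi)\le f(x_j,y_1,\xi)+\langle q_j(\xi),y-y_1\rangle\qquad\text{for all }y\in\mathcal Y,$$

with equality on $\mathcal S_y$. By density and continuity, $f(\cdot,\cdot,\xi)$ is therefore affine in each variable on $\mathcal S$.

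For $b\in\operatorname{conv}\{y_1,\dots,y_k\}$, let $\alpha(b)$ be its vector of convex weights of least norm, which is a Borel function of $b$. Set $p^k(b,\xi)=\sum_{j\le k}\alpha_j(b)p_j(\xi)$. Concavity gives $f(x,b,\xi)\ge\sum_j\alpha_j(b)f(x,y_j,\xi)$, with equality when $x\in\mathcal S_x$. Hence

$$f(x,b,\xi)-f(a,b,\xi)\ge\langle p^k(b,\xi),x-a\rangle\qquad(x\in\mathcal X,\ a\in\mathcal S_x),\tag{B.6}$$

with equality when $x\in\mathcal S_x$. For $a\in\operatorname{conv}\{x_1,\dots,x_k\}$, define $q^k(a,\xi)$ in the same way. Then

$$f(a,y,\xi)-f(a,b,\xi)\le\langle q^k(a,\xi),y-b\rangle\qquad(y\in\mathcal Y,\ b\in\mathcal S_y),\tag{B.7}$$

with equality when $y\in\mathcal S_y$.

**Step 3: Failure of tightness forces an asymmetry.** Let $T_n(l,k)=\mathbb EW(a_l,b_k)$. By (B.6) and (B.7),

$$
\begin{aligned}
W(a_l,b_k)-W(a_k,b_l)\le{}&W(U_x,b_k)-W(a_k,U_y)\\
&+\sum_{j\le k}\Big(|\langle\sqrt mP_mp_j,U_x-a_l\rangle|+|\langle\sqrt mP_mq_j,U_y-b_l\rangle|\Big).
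\end{aligned}
$$

For fixed $k$, (B.5) shows that the expectation of the sum vanishes as $n\to\infty$ and then $l\to\infty$.

Let $z^\circ=(x_1,y_1)\in\mathcal S_k$. The projection property gives $\langle z^\circ-\Pi_kU,U-\Pi_kU\rangle\le0$. Hence (B.2) implies

$$W(U_x,b_k)-W(a_k,U_y)\le\kappa_n\big(\langle c-z^\circ,U-\Pi_kU\rangle-\|U-\Pi_kU\|^2\big).$$

Taking expectations and using (B.3) and (B.4), we conclude that

$$\limsup_k\limsup_l\limsup_n\,[T_n(l,k)-T_n(k,l)]\le-\kappa\delta.\tag{B.8}$$

**Step 4: Stability rules out the asymmetry.** Replace $\xi_1$ by an independent copy $\xi_1'$. Let $U'$ be the resulting solution, and write $\Pi_kU'=(a_k',b_k')$. Apply (B.2) to $U$ with test point $U'$, and to $U'$ with test point $U$. When the two inequalities are added, the common samples cancel, leaving

$$\kappa_n\|U-U'\|^2\le\frac{C(M(\xi_1)+M(\xi_1'))}{\sqrt m}\|U-U'\|.$$

Thus $\sqrt m\,\|U-U'\|_{L^2}\le C$.

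The point $(a_l',b_k')$ lies in $\mathcal S$ and is independent of $\xi_1$, so $\mathbb Ef(a_l',b_k',\xi_1)=V$. Since $U$ is symmetric in the samples, the equality cases of (B.6) and (B.7) give

$$
\begin{aligned}
T_n(l,k)&=\sqrt m\,\mathbb E[f(a_l,b_k,\xi_1)-f(a_l',b_k',\xi_1)]\\
&=\mathbb E\langle\sqrt m(a_l-a_l'),\,p^k(b_k,\xi_1)\rangle+\mathbb E\langle q^l(a_l',\xi_1),\,\sqrt m(b_k-b_k')\rangle.
\end{aligned}
$$

That is, $T_n(l,k)=\langle\Phi^n_l,\Psi^n_k\rangle_{L^2}$, where

$$\Phi_l^n=\big(\sqrt m(a_l-a_l'),\,q^l(a_l',\xi_1)\big),\qquad\Psi_k^n=\big(p^k(b_k,\xi_1),\,\sqrt m(b_k-b_k')\big).$$

The projections are nonexpansive, so these vectors have $L^2$ norms bounded uniformly in $n,k,l$.

We finish with the Hilbert space case of Grothendieck's double limit argument [13]. Pass to a subsequence of $n$ along which all inner products among these countably many vectors converge. The limiting Gram matrix is positive semidefinite. So there are bounded sequences $(\Phi_l),(\Psi_k)$ in a Hilbert space with

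$$\lim_nT_n(l,k)=\langle\Phi_l,\Psi_k\rangle.$$

Choose one subsequence of indices along which both sequences converge weakly, to $\Phi$ and $\Psi$. Along it,

$$\lim_k\lim_l\big[\langle\Phi_l,\Psi_k\rangle-\langle\Phi_k,\Psi_l\rangle\big]=\langle\Phi,\Psi\rangle-\langle\Phi,\Psi\rangle=0.$$

This contradicts (B.8), and proves the proposition for bounded $\mathcal Z$.

**Step 5: Unbounded domains.** Fix $z^*\in\mathcal S$. By Lemma 3.1 and nonexpansiveness, there is a fixed square-integrable mean-zero $\gamma$ with

$$\|U_n-z^*\|\le\|c-z^*\|+\|\sqrt mP_m\gamma\|/\kappa_n.$$

By the central limit theorem in Hilbert space, $\|\sqrt mP_m\gamma\|^2$ converges in law. Its mean is constant and equals the mean of its limit, so it is uniformly integrable. The same is then true of $\|U_n\|^2$.

For $r>\|z^*\|$, intersect $\mathcal X$ and $\mathcal Y$ with the closed balls of radius $r$ about $0$. The restricted problem still has the saddle point $z^*$. By the bounded case, its regularized empirical solution $U_n^r$ is mean-square tight. By uniqueness, $U_n^r=U_n$ whenever $\|U_n\|\le r$. For every finite set $F$ containing $0$, we therefore have

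$$\operatorname{dist}(U_n,F)\le\operatorname{dist}(U_n^r,F)+\|U_n\|\mathbf 1\{\|U_n\|>r\}.$$

Choose $r$ to make the last term uniformly small in $L^2$, and then choose $F$. ∎

### B.3 Proof of Theorem 3.5

Part (a) is (3.1) with $k=1$, since $\operatorname{dist}(w_1,\mathcal S)\le D$ and $K\le\sqrt n$.

We next show by induction that, for each fixed $k$, both $c_k$ and $z_k$ are mean-square tight as $n\to\infty$. This is clear for $c_1=0$. Suppose it holds for $c_k$, and take a finite set $F$ for $c_k$ with tolerance $\varepsilon$.

Since $\lambda_k\sqrt{n_k}\to\tau2^k/(\sqrt2k)$, Proposition 3.4 applies. For each $c\in F$, it gives a finite set $F_c$ for $\widehat J_{n_k,\lambda_k}(c)$ with tolerance $\varepsilon/|F|$. By nonexpansiveness,

$$\operatorname{dist}\Big(z_k,\bigcup_{c\in F}F_c\Big)\le\operatorname{dist}(c_k,F)+\sum_{c\in F}\operatorname{dist}\big(\widehat J_{n_k,\lambda_k}(c),F_c\big).$$

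Hence $z_k$ is mean-square tight, and so is the average $c_{k+1}=(c_k+z_k)/2$.

With the same $F$,

$$\operatorname{dist}(w_k,\mathcal S)\le\operatorname{dist}(c_k,F)+\max_{c\in F}\operatorname{dist}(J_{\lambda_k}(c),\mathcal S).$$

For fixed $k$ we have $\lambda_k\to0$, so the maximum vanishes by (F2). As $\varepsilon$ is arbitrary, $\|\operatorname{dist}(w_k,\mathcal S)\|_{L^2}\to0$. Letting $n\to\infty$ and then $k\to\infty$ in (3.1) proves (b).

By (B.1), both $\|\hat z_n-w_k\|$ and $\|\hat z_n-z_k\|$ are at most $2\sum_{i=k}^Kd_i$. The $L^2$ norm of this sum tends to zero as $k\to\infty$, uniformly in $n$. Part (c) follows from the properties of $w_k$ and $z_k$ just proved. ∎

## C Proof of Results in Section 4

### C.1 Proof of Theorem 4.1

The excess risk of $x$ under $P_\mu$ is

$$\sum_k2^{-k}|\mu_k|\big(2^{-k}+\operatorname{sign}(\mu_k)x_k\big),\tag{C.1}$$

and every summand is nonnegative.

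(a) Choose $n_1<n_2<\cdots$ with $\delta_{n_k}\le4^{-k}/k$. Let $\mu_k=\epsilon_k/(4\sqrt{n_k})$, where the $\epsilon_k$ are independent uniform signs. Conditionally on the other signs, the laws of $n_k$ samples under the two values of $\epsilon_k$ have Kullback–Leibler (KL) divergence at most $4n_k\mu_k^2=1/4$. By Pinsker's inequality, the event $\{\epsilon_k\hat x_{n_k,k}\ge0\}$ has probability at least $1/4$.

Let $\pi_k(\epsilon)\in[0,1]$ be the conditional probability of this event given all the signs. The reverse Fatou lemma gives $\mathbb E\limsup_k\pi_k\ge1/4$. So some fixed sign sequence has $\pi_k\ge1/8$ infinitely often. For these $k$, (C.1) gives

$$\sqrt{n_k}\,\mathcal E_{n_k}(\mu)\ge4^{-k}/32\ge k\delta_{n_k}/32.$$

(b) We choose $\mu_k$ and $n_k$ inductively, starting from $n_0=1$. Write $\mu^{(k)}=(\mu_1,\dots,\mu_k,0,\dots)$. Let $u$ be the $k$-th coordinate of the learner's limit under $\mu^{(k-1)}$, and choose a sign $\epsilon_k$ with $\epsilon_ku\ge0$. The event

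$$E_{n,k}=\{\epsilon_k\hat x_{n,k}\ge-2^{-k-1}\}$$

has probability tending to one under $\mu^{(k-1)}$.

Now change the $k$-th mean from $0$ to $\epsilon_kk4^k/\sqrt n$. The likelihood ratio of the $n$ samples has second moment at most $\exp(k^216^k)$. By the Cauchy–Schwarz inequality, the probability of $E_{n,k}$ still tends to one. Choose $n_k>n_{k-1}$ so large that this probability is at least $3/4$ and that $\mu_k:=\epsilon_kk4^k/\sqrt{n_k}$ satisfies $|\mu_k|\le2^{-k}/n_{k-1}$.

For the resulting infinite sequence $\mu$, the laws of $n_k$ samples under $\mu$ and $\mu^{(k)}$ differ in total variation by at most $n_k\sum_{l>k}|\mu_l|/2\le1/4$. So $E_{n_k,k}$ has probability at least $1/2$ under $\mu$. By (C.1), $\sqrt{n_k}\,\mathcal E_{n_k}(\mu)\ge k/4$. ∎

### C.2 Proof of Theorem 4.2

**The instances.** An instance is a finite or infinite list of tuples $(i_k,a_k,t_k,\theta_k)$, with $i_1<i_2<\cdots$, $0<a_k\le2^{-k}$ and $\sum_k\theta_k^2\le1$. Its objective is

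$$F(x)=\sum_ka_k|x_{i_k}-\theta_k|.$$

This function is convex and $1$-Lipschitz, and its minimum over the unit ball is $0$. At $x$, the oracle returns

$$\sum_ka_k\operatorname{sign}(x_{i_k}-\theta_k)e_{i_k}+\sum_{i\ge1}2^{-i}g_ie_i+g_0e_{i(x)}.$$

Here $\operatorname{sign}(0)=-1$, the $g_i$ are fresh independent standard normal variables, and $i(x)$ is the largest $i_k$ with $x_{i_k}>t_k$. The last term is omitted if no such largest index exists. The noise covariance has trace at most $4/3$.

**The construction.** We build finite instances $I_1,I_2,\dots$, each extending the previous one by a tuple, together with budgets $n_1<n_2<\cdots$. Let $\mathbb P_k$ be the law of the algorithm's run on $I_k$ with budget $n_k$. Start with $n_0=1$, $i_0=0$ and $r_1=1/2$. Stage $k$ makes three choices.

1. Set $t_k=2^{-k-1}r_k$.
2. Choose $i_k>i_{k-1}$ so large that, under each $\mathbb P_j$ with $j<k$, the probability that some query has $x_{i_k}>t_k$ is at most $2^{-k}$. This is possible because there are finitely many queries and the coordinates of each tend to zero.
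3. Choose $n_k>n_{k-1}$ so large that $a_k:=1/(r_k\sqrt{n_k})$ satisfies $n_{k-1}4^{i_k}a_k^2\le4^{-k}$.

There are two candidates for $I_k$: the *near* one, with $\theta_k=t_k$, and the *far* one, with $\theta_k=r_k$. Their oracles have the same covariance at every point. Their means differ only when $t_k<x_{i_k}\le r_k$. In that case they differ by $2a_k$ in coordinate $i_k$, where the variance is at least $1$. By the chain rule, the KL divergence between the two runs with budget $n_k$ is at most $2n_ka_k^2=2/r_k^2$.

Let $E$ be the event that coordinate $i_k$ of the output exceeds $r_k/2$.

- If $\mathbb P_{\rm far}(E)\le1/2$, choose the far candidate and set $r_{k+1}=r_k/2$.
- Otherwise, choose the near candidate and set $r_{k+1}=r_k$. Data processing gives $2/r_k^2\ge\frac12\log(1/\mathbb P_{\rm near}(E))-\log2$, so $\mathbb P_{\rm near}(E)\ge\frac14e^{-4/r_k^2}$.

Let $E_k=\{|\hat x_{n_k,i_k}-\theta_k|\ge r_k/4\}$. Its probability under $\mathbb P_k$ is at least $1/2$ in the first case, and at least $\frac14e^{-4/r_k^2}$ in the second. Either the first case occurs infinitely often, or $r_k$ is eventually constant. Hence

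$$\limsup_k\mathbb P_k(E_k)>0.\tag{C.2}$$

The far values of $\theta_k$ are distinct powers of $1/2$, each at most $1/2$. The near values satisfy $\theta_k\le2^{-k-2}$. Thus $\sum_k\theta_k^2<1$, and the infinite list is a valid instance $I_\infty$.

**Passing to the limit.** Consider the hybrid oracle with the mean of $I_\infty$ and the covariance of $I_k$. With budget $n_k$, the KL divergence between $\mathbb P_k$ and the hybrid run is at most

$$\frac{n_k}2\sum_{l>k}4^{i_l}a_l^2\le4^{-k}.$$

Their total variation distance is therefore at most $2^{-k}$.

The hybrid oracle coincides with that of $I_\infty$ at every $x$ satisfying $x_{i_l}\le t_l$ for all $l>k$. Under $\mathbb P_k$, all queries have this property with probability at least $1-2^{-k}$. Consequently, $E_k$ has probability at least $\mathbb P_k(E_k)-2^{1-k}$ on $I_\infty$.

On $E_k$, the objective of $I_\infty$ satisfies $F(\hat x_{n_k})\ge a_kr_k/4=1/(4\sqrt{n_k})$. The theorem now follows from (C.2). ∎

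## D Proof of the Result in Section 5

*Proof of Theorem 5.1.* (a) By Theorem 3.5(c), the laws of $\hat z_n$ are tight in the norm topology, and every limit law is supported on $\mathcal S$. It suffices to argue along subsequences on which $\hat z_n$ converges in law to some $z_\infty$. By the Skorokhod representation theorem, we may assume that the convergence is almost sure, with the evaluation samples independent of the whole sequence.

Condition on this sequence. Assumption 2.1 gives $|f(\hat z_n,\xi)-f(z_\infty,\xi)|\le o(1)M(\xi)$. Hence, in conditional probability,

$$\sqrt m\,(P_m-P)\big(f(\hat z_n,\cdot)-f(z_\infty,\cdot)\big)\to0,\qquad\hat s\to s(z_\infty).\tag{D.1}$$

Since $s(z_\infty)>0$, the central limit theorem gives $\sqrt m\,(\widehat V-L(\hat z_n))/\hat s\Rightarrow\mathcal N(0,1)$, first conditionally and then unconditionally. Both $\hat s$ and $1/\hat s$ are $O_P(1)$. Finally, $m/n$ is bounded, so Theorem 3.5(b) gives $\sqrt m\,(L(\hat z_n)-V)\to0$ in probability. This proves (a).

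(b) Now $z_\infty=z^*$. On each half of the data, with $\hat z$ trained on the other half,

$$P_mf(\hat z,\cdot)-P_mf(z^*,\cdot)=(P_m-P)\big(f(\hat z,\cdot)-f(z^*,\cdot)\big)+\big(L(\hat z)-V\big).$$

The first term is $o_P(N^{-1/2})$ by (D.1), and the second is $o_P(N^{-1/2})$ by Theorem 3.5(b). Averaging over the two halves proves (b). ∎
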